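# Max-Cover in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy algorithm for Max-k-Cover has to remember which elements it has covered. Its Map-Reduce versions move this information from memory to disk and rewrite it in every round. We show that it need not be stored anywhere.

For every fixed $\epsilon>0$, we give a deterministic algorithm that has read-only access to a set system of size $N$ and uses $O(\log N)$ bits of working memory in total. It outputs an ordering of the sets in which, for every $k$, the first $k$ sets are a $(1-1/e-\epsilon)$-approximation to Max-k-Cover. Set sizes and element degrees are unrestricted. The algorithm runs in polynomial time, with an exponent that depends on $\epsilon$. We obtain the same ratio in the same space for weighted elements, and for the budgeted problem with a given budget.

**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

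**General Terms.** Algorithms, Theory

**Keywords.** Maximum cover, Logarithmic space, Expander graphs

## 1. INTRODUCTION

Suppose an analyst wants to rank web hosts so that, wherever the list is cut, the hosts above the cut reach as many users as possible. She may read the access logs as often as she likes, but she cannot annotate them, and her only writable storage is a few counters. She cannot record which users have been reached. She cannot even record which hosts she has already listed. How good can her ranking be?

With enough memory she would run Greedy, which repeatedly lists the set with the most uncovered elements. Every prefix of the result is a $(1-1/e)$-approximation, and no polynomial-time algorithm has a better constant unless P = NP [14]. The difficulty is the bookkeeping, since each choice depends on all earlier ones.

Chierichetti, Kumar, and Tomkins [11] studied how much of this bookkeeping can be avoided. Their algorithm MrGreedy loses only $\epsilon$ on every prefix, and it is designed for mappers and reducers with logarithmic memory. Between rounds, however, it stores the whole residual instance. One can recompute this instance on demand, but each round then adds a logarithmic term to the space and a polynomial factor to the time. The result is polylogarithmic space and quasi-polynomial time. We know of no earlier constant-factor approximation for Max-k-Cover, even a randomized one, that uses polynomial time and polylogarithmic space simultaneously.

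**Our contributions.** We show that the memory of a single reducer is enough for the entire computation. For every fixed $\epsilon>0$, our algorithm LogGreedy computes in *deterministic logarithmic space* an ordering whose every prefix is a $(1-1/e-\epsilon)$-approximation (Theorem 14). Thus logarithmic space and polynomial time have the same approximation threshold for Max-k-Cover, unless P = NP.

The result extends to element weights. For a given budget it also extends to set costs, where the ratio stated in [11] is $1-1/\sqrt e-O(\epsilon)$ and ours remains $1-1/e-\epsilon$ (Theorem 15). The price of the small memory is that the input is read polynomially many times.

The main ingredient is a process that selects a fractional batch of nearly disjoint sets. It has $O(\log N)$ rounds, but each round adds only $O(1)$ bits to the space. We represent the fractional solution by a population of tokens. A token estimates the populations at its set and its element by walking on expanders, which are rebuilt in every round. The estimates are deterministic, so the same tokens may be misled again and again, and these could be exactly the tokens of an optimal solution. We therefore let a token that has been blocked use older and more reliable information. We prove that this lets every useful set make progress without overloading any element.

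Obtaining all prefixes at once needs a second idea, since the natural construction chains logarithmically many batches. We cut the chain into pieces of constant length and use concavity to average over the positions of the cuts.

**Organization of the paper.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the batch process. Section 5 builds LogGreedy from it and treats weights and budgets. Section 6 lists open problems.

## 2. PRELIMINARIES

### 2.1 The Max-k-Cover problem

Let $\mathcal S$ be a family of $m$ subsets of a universe $X$ of $n$ elements. A *membership* is a pair $(S,x)$ with $x\in S$. The input lists the memberships, and $N$ is their number plus $n+m$. We view them as the edges of a bipartite graph. A *vertex* $v$ is a set or an element, and $\deg(v)$ is its degree.

Each set has a positive rational cost $c(S)$, which is $1$ unless stated otherwise. Let $\mathrm{OPT}_k$ be the largest number of elements covered by sets of total cost at most $k$.

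**Definition 1 (Prefix-optimality, after [11]).** *An ordering of $\mathcal S$ is $\alpha$-prefix-optimal if, for every $k\le m$, its first $k$ sets cover at least $\alpha\cdot\mathrm{OPT}_k$ elements.*

For a nonnegative vector $y=(y_S)_{S\in\mathcal S}$, let
$$c(y)=\sum_S c(S)y_S,\qquad y(x)=\sum_{S\ni x}y_S,\qquad F(y)=\sum_{x\in X}\bigl(1-e^{-y(x)}\bigr).$$
The function $F$ is nonnegative, nondecreasing and concave.

Throughout the proofs $\epsilon=1/q$ for a fixed integer $q\ge20$, and $\rho=1+\epsilon$. Constants in space bounds may depend on $\epsilon$. Constants in terms written $O(\epsilon)$ are absolute.

### 2.2 The logspace model

A *logspace algorithm* is deterministic and has a read-only input, a write-only output, and a work tape of length logarithmic in the input length. It runs in polynomial time. A constant number of such algorithms can be composed, by recomputing bits of the intermediate results when they are needed.

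Sums, products and quotients of polynomially many rationals are computable in logspace [15]. Using Taylor series, we can therefore compute $e^{-y(x)}$ and $F(y)$ to any inverse-polynomial additive error.

### 2.3 Expanders

A $D$-regular multigraph on $V$ is given by its *rotation map*. This is an involution of $V\times[D]$ that sends a vertex and an edge label to the other endpoint and the label leading back. Let $\lambda(G)$ be the norm of the random-walk matrix of $G$ on vectors that sum to zero.

**Fact 2.** *There is a constant $d_0$ such that, for every $a\ge1$, there is a $d_0$-regular multigraph $H_a$ on $a$ vertices with $\lambda(H_a)\le1/16$ whose rotation map is computable in space $O(\log(a+1))$.*

To obtain $H_a$, take the 8-regular Margulis–Gabber–Galil expander on $\lceil\sqrt a\rceil^2\le 4a$ vertices [16, Section 8]. Merge vertices whose indices agree modulo $a$, and pad with loops to degree $64$. The edge expansion remains bounded below, so by Cheeger's inequality a fixed power of this graph has the required property.

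## 3. RELATED WORK

Two bodies of work are relevant: algorithms for Max-k-Cover on large inputs, and approximation in small space.

**Max-k-Cover on large inputs.** MrGreedy [11] builds on the parallel Set-Cover algorithm of Berger, Rompel, and Shor [5]. Blelloch, Peng, and Tangwongsan [7] obtained linear work using maximal nearly independent sets, and our batches are fractional analogues of these. Later work gave logarithmically many adaptive rounds for monotone submodular functions [4] and further distributed algorithms [2, 9]. McGregor and Vu [19] achieve $1-1/e-\epsilon$ with $O(1/\epsilon)$ passes and $\tilde O(k/\epsilon^2)$ memory. All these algorithms store at least the solution under construction.

**Approximation in small space.** Biswas, Raman, and Saurabh [6] study covering problems in the read-only model. For $d$-Hitting-Set with fixed $d$, they obtain a factor of $O(n^\epsilon)$ in logspace, and $O(\log n)$ in $O(\log^2 n)$ space and quasi-polynomial time. Local computation algorithms are another route to small space. The recent Set-Cover algorithm of Mitrović et al. [20] uses $2^{O(\log s\log f)}$ probes for set size $s$ and element degree $f$, which is quasi-polynomial in general.

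Closest to our technique is the randomized algorithm of Kapralov et al. [17], which estimates the maximum matching size within a constant factor in $O(\log^2n)$ space. It grows edge weights geometrically and samples older rounds more heavily than recent ones. We use both ideas. Our expanders are maintained by a variant of the zig-zag product [22] and traversed in place as in Reingold's algorithm [21]. Tolerating errors whose frequency decays geometrically with their age is an idea familiar from the AKS sorting network [1].

Section 5 also draws on continuous greedy [10], the concave function $F$ [12], the shifting technique [3], inclusion–exclusion under limited independence [13], and partial enumeration [18].

## 4. THE Batch ALGORITHM

Batch receives a positive rational threshold $\tau_S$ for each set. It selects sets fractionally, so that a unit of $S$ is responsible for about $\tau_S$ elements, until no set has many more than $\tau_S$ unsaturated elements. Vertices of degree zero are ignored.

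With unlimited space we could put a unit of flow on each membership $(S,x)$ and multiply it repeatedly by $\rho$. We would do so whenever the total flow at $x$ is below a capacity $\Lambda$ and the flow on $(S,x)$ is at most a $1/\tau_S$ fraction of the total flow at $S$. Batch imitates this process without computing these totals along the way.

We use the parameters
$$p=6q,\quad K=2^{p+2},\quad \Lambda=qN,\quad J=\lceil\log_2(p\Lambda)\rceil,\quad T=2q^2J,$$
$$D=d_0^2,\quad B=D^2,\quad M=qB,$$
and the least integer $\ell$ with $4^\ell\ge512qK$. All but $\Lambda$, $J$ and $T$ are constants, and $T=O(\log N)$.

**Tokens.** At time $0$ each membership holds one *token*. At each time $t<T$, every token decides whether to *grow*, by the rule in Algorithm 1 below. It is then replaced by a *family* of children on the same membership. The family is indexed by $[q+1]\times[B]$ if the token grows, and by $[q]\times[B]$ otherwise.

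Let $\Omega_t(v)$ be the set of time-$t$ tokens on memberships incident to $v$. Each time-$t$ token carries *flow* $M^{-t}$. We write $f_t(v)$ and $f_t(S,x)$ for the total flow at a vertex and on a membership. If $g_t(v)$ is the fraction of $\Omega_t(v)$ that grows, then
$$f_0(v)=\deg(v),\qquad \Delta_t(v):=f_{t+1}(v)-f_t(v)=\epsilon\, g_t(v)f_t(v).\tag{1}$$
In particular, $\sum_t\Delta_t(v)\le f_T(v)$. The children of any collection of tokens carry at most $\rho$ times its flow.

The *value* of a token $\omega$ is $\mathrm{val}(\omega)=\rho^h$, where $h$ is the number of its proper ancestors that grew. A *random lineage* on a membership starts at its time-$0$ token and repeatedly moves to a uniformly random child. It visits a given time-$t$ token $\omega$ on that membership with probability
$$M^{-t}/\mathrm{val}(\omega).\tag{2}$$
Hence $f_t(S,x)$ is the expected value of the token visited at time $t$. Random lineages are used only in the analysis.

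**Graphs on the tokens.** We define a $D$-regular graph $G_t(v)$ on $\Omega_t(v)$. Let $G_0(v)$ be the square of $H_{\deg(v)}$.

Given $G_t(v)$, identify $[B]$ with the edge labels of its square, and define an involution $R$ on $\Omega_{t+1}(v)$ as follows. If the rotation map of $G_t(v)^2$ sends $(\omega,b)$ to $(\omega',b')$, then for each $i\le q$ the map $R$ sends child $(i,b)$ of $\omega$ to child $(i,b')$ of $\omega'$. It fixes the children with $i=q+1$.

A step in $G_{t+1}(v)$ consists of a step within the current family, an application of $R$, and a step within the new family. Steps within a family use $H_{qB}$ or $H_{(q+1)B}$. The label leading back consists of their two return labels in reverse order.

**Lemma 3.** *Whichever tokens grow, $\lambda(G_t(v))\le1/2$ for all $t$ and $v$.*

*Proof.* The claim holds for $t=0$. Assume it for $t$, and let $A$ be the walk matrix of $G_t(v)$. Let $H$ be the matrix of a step within families, and let $\Pi$ be the orthogonal projection onto vectors that are constant on families. Then $\|H-\Pi\|\le1/16$, so $\|HRH-\Pi R\Pi\|\le1/8$.

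Let $\phi$ be constant on families and sum to zero. Let $\psi$ be the corresponding vector on $\Omega_t(v)$, and let $\bar\psi$ be its mean. We have
$$\langle\phi,R\phi\rangle=qB\langle\psi,A^2\psi\rangle+B\sum_{\omega\text{ grows}}\psi(\omega)^2\ge0.$$
Moreover,
$$\|\phi\|^2-\langle\phi,R\phi\rangle=qB\langle\psi,(I-A^2)\psi\rangle\ge\tfrac34qB\|\psi-\bar\psi\|^2\ge\tfrac34\cdot\tfrac q{q+1}\|\phi-\bar\psi\|^2\ge\tfrac58\|\phi\|^2.$$
So $\Pi R\Pi$ has norm at most $3/8$ on vectors that sum to zero, and $HRH$ has norm at most $1/2$ on them. □

**Estimates.** Let $\omega\in\Omega_t(v)$ and $1\le j\le t$. Consider all walks of length $\ell j$ in $G_{t-j}(v)$ that start at the time-$(t-j)$ ancestor of $\omega$. Let $\tilde g_j(\omega,v)$ be the fraction of them that end at a token that grew.

For $0\le r\le t$ we estimate $f_{t-r}(v)$ as follows. Start with $P=1$. For $j=r+1,\dots,t$ in this order, multiply $P$ by $1+\epsilon\tilde g_j(\omega,v)$ and round the result down to a multiple of $\epsilon2^{-j-3}$. The estimate is $\tilde f_r(\omega,v)=\deg(v)\cdot P$.

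Each token also has an integer *credit*, which is $0$ at time $0$. Credit is earned by being blocked at the element, and it makes the token consult an earlier time.

---

**Algorithm 1** The decision of a time-$t$ token $\omega$ on $(S,x)$.

1. Let the *delay* of $\omega$ be $r=\lceil\mathrm{credit}(\omega)/p\rceil$.
2. The token is *open* if $\tilde f_r(\omega,x)\le(1+\epsilon2^{-r})\Lambda$, and *closed* otherwise.
3. The token is *wanted* if $\tau_S\cdot\mathrm{val}(\omega)\le\tilde f_0(\omega,S)$.
4. The token grows if it is both open and wanted.
5. Its children get credit $\max\{0,\mathrm{credit}(\omega)-1\}$ if it is open, and $\mathrm{credit}(\omega)+p$ if it is closed.

---

The delay is at most $t$, and decisions at time $t$ depend only on earlier decisions. So the process is well defined.

Call $\omega\in\Omega_t(v)$ *$j$-faulty at $v$*, where $1\le j\le t$, if $|\tilde g_j(\omega,v)-g_{t-j}(v)|>2^{-j-3}$. The next lemma bounds the faulty tokens by the *increase* in flow. This is what allows us to sum errors over all $T$ rounds at no loss.

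**Lemma 4.** *The time-$t$ tokens that are $j$-faulty at $v$ carry flow at most $K^{-j}\Delta_{t-j}(v)$. Moreover, every $\omega\in\Omega_t(v)$ satisfies*
$$\left|\ln\frac{\tilde f_r(\omega,v)}{f_{t-r}(v)}\right|\le\frac{\epsilon2^{-r}}4+\epsilon\cdot\bigl|\{j>r:\omega\text{ is $j$-faulty at }v\}\bigr|.\tag{3}$$

*Proof.* Let $\chi$ be the indicator vector of the growing tokens in $\Omega_{t-j}(v)$, and let $A$ be the walk matrix of $G_{t-j}(v)$. Lemma 3 gives
$$\|A^{\ell j}\chi-g_{t-j}(v)\|^2\le4^{-\ell j}\|\chi\|^2.$$
The growing tokens carry flow $q\Delta_{t-j}(v)$. So the starting tokens whose error exceeds $2^{-j-3}$ carry flow at most $64\cdot4^{j-\ell j}q\Delta_{t-j}(v)$. Their time-$t$ descendants carry at most $2^j$ times as much. The first claim follows from the choice of $\ell$.

By (1), $f_{t-r}(v)=\deg(v)\prod_{j=r+1}^t(1+\epsilon g_{t-j}(v))$. The $j$th factor of the estimate has logarithmic error at most $\epsilon2^{-j-3}$ if $\omega$ is not $j$-faulty, and at most $\epsilon$ in any case. Since $P\ge1$ throughout, the rounding after this factor adds at most $\epsilon2^{-j-3}$. Summing over $j>r$ gives (3). □

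We first show that acting on old information does not overload the elements.

**Lemma 5.** *Every element $x$ has $f_T(x)\le(1+5\epsilon)\Lambda$.*

*Proof.* We may assume that there is a first time $t^*$ with $f_{t^*}(x)>(1+2\epsilon)\Lambda$. Since $f_0(x)\le N$, we have $t^*\ge1$ and $f_{t^*}(x)\le\rho(1+2\epsilon)\Lambda$. All faults in this proof are at $x$.

We claim that every open token $\omega\in\Omega_t(x)$ with $t\ge t^*$ has, for some $j\ge1$, a $j$-faulty ancestor at most $pj$ generations earlier. Here $\omega$ counts as its own ancestor.

Suppose first that $\omega$ has credit $0$. If it had no fault, (3) would give $f_t(x)\le e^{\epsilon/4}\rho\Lambda\le(1+2\epsilon)\Lambda$, which is false.

Now suppose that $\omega$ has positive credit. Let $\omega'$ be its last closed ancestor, with time $t'$ and delay $r$. The next ancestor $\omega''$ is open and has delay $r+1$. Its credit is at most $p(r+1)$ and has not run out by time $t$, so $t-t'\le p(r+1)$.

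Both $\omega'$ and $\omega''$ estimate the same number $f_{t'-r}(x)$. If neither were $j$-faulty for any $j\ge r+1$, then (3) and their opposite answers would give
$$\ln(1+\epsilon2^{-r})-\ln(1+\epsilon2^{-r-1})<\tfrac38\epsilon2^{-r}.$$
But the left side is at least $\epsilon2^{-r-1}/\rho$, which is larger. This proves the claim.

By the claim and Lemma 4, the flow of the open tokens at $x$, summed over all times $t\ge t^*$, is at most
$$\sum_{j\ge1}K^{-j}f_T(x)\sum_{i=0}^{pj}\rho^i\le f_T(x)\sum_{j\ge1}K^{-j}2^{pj+1}\le f_T(x).$$
Only open tokens grow, so $f_T(x)-f_{t^*}(x)\le\epsilon f_T(x)$. Hence $f_T(x)\le\rho(1+2\epsilon)\Lambda/(1-\epsilon)\le(1+5\epsilon)\Lambda$. □

Let $Z=\{x:f_T(x)\ge\Lambda\}$ be the set of *saturated* elements. The next lemma applies to every membership of an unsaturated element, however small its share of the flow.

**Lemma 6.** *If $x\in S\setminus Z$, then a random lineage on $(S,x)$ contains at most $\epsilon T/2$ closed tokens in expectation.*

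*Proof.* By (2), the probability of visiting a token is at most its flow. By Lemma 4, the probability of ever visiting a token that is $j$-faulty at $x$ for some $j>J$ is at most
$$\sum_{j>J}K^{-j}f_T(x)\le2^{-J}\Lambda\le1/p.$$

Suppose that this does not happen. The flow at $x$ is always below $\Lambda$, and $\epsilon2^{-r}/4\le\ln(1+\epsilon2^{-r})$. So by (3), a closed token with delay $r$ is $j$-faulty for some $j>r$. All closed tokens on the lineage therefore have delay less than $J$, and the credit never exceeds $pJ$.

Each closed token adds $p$ to the credit, and each open token removes at most $1$. Thus at most $J+T/p$ tokens on the lineage are closed. The overall expectation is at most $J+2T/p\le3T/p=\epsilon T/2$. □

**Lemma 7.** *Every set $S$ has $|S\setminus Z|\le(1+3\epsilon)\tau_S$.*

*Proof.* Suppose that $U=S\setminus Z$ is larger. Choose $x\in U$ uniformly and follow a random lineage on $(S,x)$.

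An unwanted token has $1/\mathrm{val}(\omega)<\tau_S/\tilde f_0(\omega,S)$. By (2), the time-$t$ token is unwanted with probability at most
$$\frac{\tau_S}{|U|}\sum_{\omega\in\Omega_t(S)}\frac{M^{-t}}{\tilde f_0(\omega,S)}=\frac{\tau_S}{|U|}\cdot\frac1{|\Omega_t(S)|}\sum_{\omega\in\Omega_t(S)}\frac{f_t(S)}{\tilde f_0(\omega,S)}.$$
Let $j$ be the largest index for which $\omega$ is $j$-faulty at $S$, or $0$ if there is none. By (3), $f_t(S)/\tilde f_0(\omega,S)\le e^{\epsilon/4+\epsilon j}$. By Lemma 4 and (1), at most an $\epsilon K^{-j}$ fraction of $\Omega_t(S)$ is $j$-faulty. The average on the right is therefore at most
$$e^{\epsilon/4}\Bigl(1+\epsilon\sum_{j\ge1}(e^\epsilon/K)^j\Bigr)\le1+\epsilon.$$
So at each time the token is wanted with probability at least $1-\frac{1+\epsilon}{1+3\epsilon}\ge\epsilon$.

By Lemma 6, the lineage grows at least $\epsilon T/2=qJ$ times in expectation. By Jensen's inequality, its expected final value is at least $\rho^{qJ}\ge2^J\ge\Lambda$. Hence $f_T(S,x)\ge\Lambda$ for some $x\in U$, which contradicts $x\notin Z$. □

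Finally, most of the flow is spread evenly enough within the sets. Define
$$\hat y_S=\rho^2f_T(S)/\tau_S,\qquad \hat z_{S,x}=\min\{f_T(S,x),\hat y_S\}.$$

**Lemma 8.** *Every set $S$ has $\sum_{x\in S}\hat z_{S,x}\ge(1-\epsilon)f_T(S)-|S|$.*

*Proof.* If a growing token has no fault at $S$, then by (3) its children have value at most $\rho e^{\epsilon/4}f_T(S)/\tau_S\le\hat y_S$. So the final value of any lineage is at most $\hat y_S+1$ plus the sum of $\epsilon\cdot\mathrm{val}(\omega)$ over its tokens $\omega$ that have a fault at $S$.

Taking expectations with (2), we find that $f_T(S,x)-\hat z_{S,x}$ is at most $1$ plus $\epsilon$ times the flow of such tokens on $(S,x)$, summed over all times. Summed over $x\in S$ as well, this flow is at most $\sum_{j\ge 1}K^{-j}f_T(S)\le f_T(S)$ by Lemma 4. □

### 4.1 Realization in logspace

**Lemma 9.** *The numbers $f_T(S,x)$ are computable in logspace.*

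*Proof.* The *name* of a time-$t$ token is its membership followed by $t$ digits of constant size. Digit $i$ records whether the time-$(i-1)$ ancestor was open, whether it grew, and which child was taken. The value and credit of a token can be read from its name, and the names of its ancestors are prefixes of it.

We keep one global name register of $O(\log N+T)$ bits. Two procedures act on its time-$t$ prefix, and neither reads nor changes the later digits.

- $\mathrm{Move}_t$ takes an edge label and a bit that selects an endpoint $v$ of the current membership. It applies the rotation map of $G_t(v)$ to the prefix in place and returns the label leading back.
- $\mathrm{Decide}_t$ reports whether the token is open and whether it grows. It leaves the register as it found it.

$\mathrm{Move}_0$ needs only the input and Fact 2. For $t\ge1$, the steps within families change only digit $t$, which also records the size of the family. To apply $R$, we make at most two calls to $\mathrm{Move}_{t-1}$, and then call $\mathrm{Decide}_{t-1}$ to refresh the two decision bits in digit $t$. Only $O(1)$ local bits are held during these calls.

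$\mathrm{Decide}_t$ computes its two estimates in turn. To find $\tilde g_j$, it enumerates all sequences of $\ell j$ edge labels. For each one, it walks using $\mathrm{Move}_{t-j}$ and saves the return labels. It then calls $\mathrm{Decide}_{t-j}$, updates a counter, and walks back, which restores the register. During these calls it holds only $j$, the labels, the counter, the product $P$, and a few flags. These take $O(j)$ bits, because $P\le\rho^j$ is a multiple of $\epsilon2^{-j-3}$. The delay, value and degrees are recomputed when the comparisons are made.

Thus a call from level $t$ to level $t-j$ always leaves a stack frame of $O(j)$ bits, and $j\ge1$. The whole stack takes $O(T)$ bits. The current level is kept in one global counter, and all nonrecursive work shares one scratch area of logarithmic size.

To compute $f_T(S,x)$, enumerate all digit strings of length $T$ and count the valid names. Validity is checked by calling $\mathrm{Decide}_0,\mathrm{Decide}_1,\dots$ on successive prefixes, stopping at the first inconsistent digit. □

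Combining the lemmas gives the guarantee of Batch. We write $|z|=\sum_{S,x}z_{S,x}$.

**Theorem 10.** *For fixed $\epsilon$, a logspace algorithm takes a set system and positive rational thresholds $\tau_S$, and computes a set $Z\subseteq X$ and numbers $0\le z_{S,x}\le y_S$ with $\sum_{S\ni x}z_{S,x}\le1$ for all $x$, such that*

*(a) $|z|\ge(1-4\epsilon)\sum_S\tau_Sy_S$;*

*(b) $|z|\ge(1-7\epsilon)|Z|$;*

*(c) $|S\setminus Z|\le(1+3\epsilon)\tau_S$ for every $S$.*

*Proof.* Part (c) is Lemma 7. If $Z$ is empty, output $y=0$ and $z=0$. Otherwise, the total flow $\Phi=\sum_Sf_T(S)$ satisfies $\Phi\ge\Lambda|Z|\ge N/\epsilon$. Lemma 8 gives $|\hat z|\ge(1-2\epsilon)\Phi$, while $\sum_S\tau_S\hat y_S=\rho^2\Phi$. Obtain $y$ and $z$ by dividing $\hat y$ and $\hat z$ by $(1+5\epsilon)\Lambda$. Then (a) and (b) follow, and Lemma 5 gives the constraint at each element. Lemma 9 gives the space bound. □

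## 5. THE LogGreedy ALGORITHM

We now build an ordering from calls to Batch that are nested to constant depth. The first lemma turns a batch into a fractional greedy step that is good for all sufficiently large $k$ at once. It allows arbitrary costs.

**Lemma 11.** *A logspace algorithm takes a rational vector $y\ge0$ and positive integers $b,\bar k$ in unary, and computes $u\ge0$ with $c(u)\le b$ such that, for every integer $k$ with $b/\epsilon^2\le k\le\bar k$,*
$$F(y+u)-F(y)\ge\frac bk\bigl((1-12\epsilon)\mathrm{OPT}_k-F(y)\bigr).$$

*Proof.* Replace each element $x$ by $a_x\ge0$ clones, where $e^{-y(x)}-2\epsilon\le\epsilon a_x\le e^{-y(x)}$. Let $V_k$ be the optimum of the cloned instance with budget $k$. Then
$$(1-2\epsilon)\mathrm{OPT}_k-F(y)\le\epsilon V_k\le\mathrm{OPT}_k.\tag{4}$$

For all positive integers $V\le qn$ and $k\le\bar k$, run Batch on the cloned instance with $\tau_S=(1-5\epsilon)c(S)V/k$. Call its output $(Z,y',z)$, and let $\sigma$ be the largest number at most $\epsilon$ with $\sigma c(y')\le b$. Keep the run that maximizes $\sigma|z|$ and return $u=\sigma y'$.

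Fix $k$ in the stated range. If $V_k=0$, the lemma follows from (4). Otherwise consider the run with this $k$ and $V=V_k$. Summing (c) over an optimal solution gives $|Z|\ge2\epsilon V_k$, so $|z|\ge\epsilon V_k$ by (b). If $\sigma=\epsilon$, then $\sigma|z|\ge bV_k/k$. If $\sigma<\epsilon$, then $\sigma c(y')=b$, and (a) gives $\sigma|z|\ge(1-9\epsilon)bV_k/k$. So the run that we keep has $\sigma|z|\ge(1-9\epsilon)bV_k/k$.

In that run, each clone $x'$ of $x$ has $\zeta_{x'}:=\sigma\sum_Sz_{S,x'}\le\min\{\epsilon,u(x)\}$. Hence $1-e^{-u(x)}\ge(1-\epsilon)\zeta_{x'}$, and
$$F(y+u)-F(y)=\sum_xe^{-y(x)}\bigl(1-e^{-u(x)}\bigr)\ge\epsilon(1-\epsilon)\sigma|z|\ge(1-10\epsilon)\frac bk\,\epsilon V_k.$$
Both inequalities in (4) now give the claim. □

Starting from $0$, successive steps whose sizes $b$ are at most $\epsilon^2k$ and sum to $\kappa$ therefore produce a vector $y$ with
$$F(y)\ge(1-e^{-\kappa/k})(1-12\epsilon)\mathrm{OPT}_k.\tag{5}$$
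Reaching every $k$ in this way takes logarithmically many nested steps, which is too many. The next lemma avoids the nesting. A *subdistribution* is a nonnegative vector on $\mathcal S$ whose entries sum to at most $1$.

**Lemma 12.** *For unit costs, a logspace algorithm computes subdistributions $u_1,\dots,u_m$ such that, for all integers $\epsilon^{-2}\le k\le m$ and $1\le\kappa\le k$,*
$$F(u_1+\dots+u_\kappa)\ge\bigl(1-e^{-\kappa/k}-O(\epsilon)\bigr)\mathrm{OPT}_k.$$

*Proof.* Let $a_0=0$, $b_j=\max\{1,\lfloor\epsilon^2a_j\rfloor\}$ and $a_{j+1}=a_j+b_j$. *Block* $j$ consists of positions $a_j+1,\dots,a_{j+1}$. Since $a_{j+1}\ge(1+\epsilon^2/2)a_j$, there is a constant $W_0$ with $a_{j-W_0}\le\epsilon a_j$ for all $j\ge W_0$. Let $W=qW_0$.

For each *shift* $s\in\{0,\dots,W-1\}$, call $j$ a *restart* if $j=0$ or $j\equiv s\pmod W$. Let $i\le j$ be the latest restart, and define $u^s_j$ by applying Lemma 11 with $y=u_i^s+\dots+u_{j-1}^s$, $b=b_j$ and $\bar k=m$. This takes at most $W$ nested steps, so it can be done in logspace. Give each position in block $j$ the subdistribution $\frac1{Wb_j}\sum_su_j^s$.

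Fix $\kappa$ and $k$, and let $h$ be the largest index with $a_h\le\kappa$. For $j\le h$ we have $b_j\le\epsilon^2k$, and so $a_h\ge\kappa-\epsilon k$. For at least a $1-\epsilon$ fraction of the shifts, the latest restart $i<h$ has $i=0$ or $i\le h-W_0$. For these shifts $a_i\le\epsilon k$, so blocks $i,\dots,h-1$ have total size at least $\kappa-2\epsilon k$. By (5) and monotonicity,
$$F\Bigl(\sum_{j<h}u_j^s\Bigr)\ge\bigl(1-e^{-\kappa/k}-O(\epsilon)\bigr)\mathrm{OPT}_k.$$
The vector $u_1+\dots+u_\kappa$ dominates the average of $\sum_{j<h}u_j^s$ over all shifts. Since $F$ is nondecreasing, concave and nonnegative, the lemma follows. □

It remains to round all prefixes using one short random seed.

**Lemma 13.** *There are an integer constant $C=C(\epsilon)$ and a logspace algorithm with the following property. Suppose that all sets have size at most $s$, where $s\ge1$. Given subdistributions $u_1,\dots,u_h$, the algorithm lists polynomially many sequences $(R_1,\dots,R_h)$, each $R_i$ being a set of $\mathcal S$ or a blank. In a uniformly random sequence from the list, the $R_i$ are pairwise independent and $\Pr[R_i=S]\le (u_i)_S$. With probability at least $1/2$,*
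$$|R_1\cup\dots\cup R_\kappa|\ge(1-4\epsilon)F(u_1+\dots+u_\kappa)-Cs\quad\text{for all }\kappa\le h.\tag{6}$$

*Proof.* Let $\pi$ be the least prime above $hN$, and round all probabilities down to multiples of $1/\pi$. This lowers $F$ on each prefix by at most $1$. Write $F_\kappa$ for the new value on the first $\kappa$ positions.

Choose a constant $a\ge1$ with $(q+2)^{2a+1}/(2a+1)!\le\epsilon$. Each polynomial of degree less than $4a$ over $\mathbb F_\pi$ gives one sequence: its value at $i$ selects $R_i$ according to the rounded $u_i$. The $R_i$ are then $4a$-wise independent.

Fix $\kappa$, and let $p_{i,x}=\Pr[x\in R_i]$. Let $I_x$ be the shortest initial segment of $[\kappa]$ on which the $p_{i,x}$ sum to at least $q$, or all of $[\kappa]$ if there is none. Let $N_x=|\{i\in I_x:x\in R_i\}|$ and $\mu_x=\mathbb E N_x\le q+1$. Since $e^{-q}\le\epsilon$ and $1-e^{-\mu}\ge\mu/(1+\mu)$,
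$$\sum_x(1-e^{-\mu_x})\ge(1-\epsilon)F_\kappa,\qquad\sum_x\mu_x\le(q+2)F_\kappa.$$

Let $Q(t)=\sum_{j=1}^{2a}(-1)^{j+1}\binom tj$ and $Y=\sum_xQ(N_x)$. The Bonferroni inequalities state that, for integers $t\ge 0$,
$$Q(t)\le\mathbf 1[t\ge1]\le Q(t)+\binom t{2a+1}.$$
In particular $Y\le|R_1\cup\dots\cup R_\kappa|$. Also, $Y$ is a sum of terms that each depend on at most $2a$ of the $R_i$. We may therefore compute its mean and variance as if the $R_i$ were fully independent. For the mean,
$$\mathbb EY\ge\sum_x\Bigl(1-e^{-\mu_x}-\frac{\mu_x^{2a+1}}{(2a+1)!}\Bigr)\ge(1-2\epsilon)F_\kappa.$$

Let $Y_i$ be the value of $Y$ when $R_i$ is replaced by a blank. The Efron–Stein inequality [8, Theorem 3.1] gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$. Since $|Q(t+1)-Q(t)|\le2^t$, the Cauchy–Schwarz inequality gives
$$(Y-Y_i)^2\le s\sum_{x:\,i\in I_x}\mathbf 1[x\in R_i]\,4^{N_x-1}.$$
By independence, each term of this sum has expectation at most $p_{i,x}e^{3\mu_x}$. So $\operatorname{Var}Y\le e^{3(q+1)}(q+2)sF_\kappa$. By Chebyshev's inequality, there is a constant $C_1$ such that, if $F_\kappa>0$,
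$$\Pr\bigl[|R_1\cup\dots\cup R_\kappa|<(1-3\epsilon)F_\kappa\bigr]\le C_1s/F_\kappa.\tag{7}$$

Let $C_2=2(q+1)C_1$. For each $j\ge0$, let $\kappa_j$ be the first $\kappa$, if any, with $F_\kappa\ge C_2s\rho^j$. The bounds (7) at these positions sum to at most $1/2$. Suppose that none of these events occurs. Any $\kappa$ with $F_\kappa\ge C_2s$ has some $\kappa_j\le\kappa$ with $F_{\kappa_j}\ge F_\kappa/\rho$, so its prefix covers at least $(1-4\epsilon)F_\kappa$ elements. Taking $C=\lceil C_2\rceil+1$ accounts for the other prefixes and for the initial rounding. □

---

**Algorithm 2** The LogGreedy algorithm.

1. Let $k_0=\max\{q^2,qC\}$. Output the first $\min\{k_0,m\}$ choices of Greedy.
2. Delete the covered elements from all sets, and let $s$ be the largest remaining set size. If $s=0$, go to line 6.
3. Compute $u_1,\dots,u_m$ for this residual instance by Lemma 12.
4. In the list of Lemma 13, find a sequence that satisfies (6) with $C+2$ in place of $C$.
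5. Output this sequence, skipping blanks and sets that have already appeared.
6. Output the remaining sets in any order.

---

**Theorem 14.** *For every fixed $\epsilon>0$, a $(1-1/e-\epsilon)$-prefix-optimal ordering of any set system can be computed deterministically in $O(\log N)$ space.*

*Proof.* LogGreedy is a composition of a constant number of logspace algorithms. For line 4, we compute $F$ to additive error $1$ and test (6) with an additional slack of $1$. Some sequence passes this test, and any that passes is acceptable.

Recall that the first $i$ choices of Greedy cover at least $(1-e^{-i/k})\mathrm{OPT}_k$ elements. This settles $k\le k_0$, so let $k>k_0$. If $s=0$ there is nothing left to cover, so assume $s\ge1$.

Let $g$ be the number of elements covered in line 1. Then $\mathrm{OPT}_k-g\le e^{-k_0/k}\mathrm{OPT}_k$. The gains of Greedy do not increase, so $s\le g/k_0$, and hence $(C+2)s=O(\epsilon)\mathrm{OPT}_k$. The optimum of the residual instance for $k$ sets lies between $\mathrm{OPT}_k-g$ and $\mathrm{OPT}_k$. By Lemma 12 with $\kappa=k-k_0$ and the choice in line 4, the first $k$ entries cover at least
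$$g+\bigl(1-e^{-(k-k_0)/k}\bigr)(\mathrm{OPT}_k-g)-O(\epsilon)\mathrm{OPT}_k\ge\bigl(1-1/e-O(\epsilon)\bigr)\mathrm{OPT}_k$$
elements. Skipping blanks and repetitions can only increase the coverage of a prefix. Rescaling $\epsilon$ completes the proof. □

### 5.1 Weighted, budgeted versions

**Theorem 15.** *Fix $\epsilon>0$, and let the elements have positive rational weights. An ordering that is $(1-1/e-\epsilon)$-prefix-optimal for covered weight is computable in logspace. Given also positive rational set costs and a budget, a $(1-1/e-\epsilon)$-approximate solution within that budget is computable in logspace.*

*Proof.* We remove the weights by cloning, as in [11]. First delete any sets that exceed the budget, and any elements that lie in no remaining set. The largest weight $w_{\max}$ is then at most the optimum. Replace each $x$ by $\lfloor nw(x)/(\epsilon w_{\max})\rfloor$ clones. After rescaling, the value of any solution changes by at most $\epsilon w_{\max}$. This proves the first claim and reduces the second to unit weights.

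Let $\mathrm{OPT}$ be the budgeted optimum, and put $k=q^3$ and $k_1=q(k+C)$. We try all solutions with at most $k_1$ sets. If an optimal solution has more sets, order them greedily and guess the first $k_1$ by enumeration. Suppose that they cover $g$ elements. Remove these sets and elements, and scale the costs so that the remaining budget is $k$.

Discard each set whose remaining size exceeds $g/k_1$ or whose cost exceeds $1$. The other sets of the optimal solution all pass the first test, and fewer than $k$ of them fail the second. So the residual optimum is at least $(1-\epsilon)\mathrm{OPT}-g$. If no nonempty set remains, we are done.

Apply Lemma 11 with $b=1$ and $\bar k=k$, repeating $(1-\epsilon)k$ times. This gives $y$ with $c(y)\le(1-\epsilon)k$. By (5), $F(y)$ is at least $1-1/e-O(\epsilon)$ times the residual optimum. Cap each $y_S$ at $q$, which retains at least a $1-\epsilon$ fraction of $F(y)$. For each $S$, create $q$ subdistributions that put probability $y_S/q$ on $S$ alone, and apply Lemma 13.

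The cost of a random sequence has mean at most $(1-\epsilon)k$ and variance at most $k$. It exceeds $k$ with probability at most $1/(\epsilon^2k)=\epsilon$. So some sequence is within the budget and satisfies (6), where $Cs\le Cg/k_1\le\epsilon\,\mathrm{OPT}$. Together with the guessed sets, it covers at least $(1-1/e-O(\epsilon))\mathrm{OPT}$ elements. We output the best feasible candidate over all guesses and sequences, and rescale $\epsilon$. □

### 5.2 Discussions

Logspace is contained in $\mathrm{AC}^1$, so Theorem 14 also gives a deterministic parallel algorithm with depth $O(\log N)$, unbounded fan-in and polynomial size. MrGreedy, in contrast, keeps the data in each round linear in the input. Our algorithm does not have this property when run in parallel, and the exponent of its running time is very large. We do not propose it for use in practice.

Batch has other uses, because it also returns the set $Z$. For example, it improves the logspace factor $O(n^\epsilon)$ of [6] to a constant.

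**Corollary 16.** *For fixed $d$ and $\epsilon>0$, the minimum-cardinality hitting set problem for nonempty sets of size at most $d$ has a $(d+\epsilon)$-approximation in logspace.*

*Proof.* Run Batch with $\tau_S=|S|/(1+4\epsilon)$, taking $\epsilon<1/(8d)$. By (c), $Z$ meets every set. By (a), the nonnegative differences $y_S-z_{S,x}$ sum to at most $8\epsilon d\sum_Sy_S$. Given any hitting set $H$, choose $x_S\in H\cap S$ for each $S$. Then
$$|H|\ge\sum_Sz_{S,x_S}\ge(1-8\epsilon d)\sum_Sy_S\ge\frac{1-8\epsilon d}d\,|z|\ge\frac{(1-8\epsilon d)(1-7\epsilon)}d\,|Z|.$$
Rescaling $\epsilon$ gives the claim. □

## 6. CONCLUSIONS

Up to any fixed additive loss in the ratio, the guarantee of Greedy can be achieved on all prefixes at once with logarithmic working memory, no randomness, and no intermediate storage.

Two questions seem natural. The first is whether the exponent of the running time can be made independent of $\epsilon$ while the space stays polylogarithmic. The second is which other explicitly represented submodular functions admit such an algorithm. Our tokens live on memberships, so the method relies on the bipartite structure of coverage.
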